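\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\COORD}{\mathrm{COORD}}
\newcommand{\REL}{\mathrm{REL}}
\newcommand{\eps}{\epsilon}

\title{Parallel Search with no Coordination\\ for Arbitrarily Correlated Treasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fraigniaud, Korman and Rodeh study $k$ searchers that open boxes in parallel, all running the same randomized algorithm with independent coins. When there is a single treasure, optimal algorithms of this kind are known for every distribution of its location.

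We consider the general problem, where a nonempty \emph{set} of boxes holding treasures is drawn from an arbitrary distribution, and the aim is to minimize the expected time until some treasure is found. For one searcher this is min-sum set cover, whose approximation threshold is $4$. We prove that for every fixed number $k$ of non-coordinating searchers the threshold is exactly $(1+1/k)^2$. Any larger ratio can be achieved in polynomial time, even from samples of the distribution, and any smaller ratio is NP-hard. Thus the threshold is $9/4$ for two searchers, is $16/9$ for three, and tends to $1$. The searchers achieving it remember nothing but a step counter, and yet the hardness holds even if the computed plan may use full coordination.

The proof rests on a sharp integral inequality, which also determines what additional searchers are guaranteed to be worth. For all $m\ge k$, any non-coordinating algorithm for $k$ searchers can be randomly reordered into one for $m$ searchers, so that on every placement an expected time of $T$ becomes at most $\frac{m(k+1)^2}{k(m+1)^2}T+1$. This factor is optimal for every $k$ and $m$. The speed-up theorem of Fraigniaud et al.\ is its case $k=1$.
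\end{abstract}

\section{Introduction}

A parallel algorithm is \emph{non-coordinating} if its processors run one and the same program, each with private coins, and never communicate. Fraigniaud, Korman and Rodeh \cite{FKR16} proposed such algorithms for exhaustive search, since no part of the work then depends on the survival of a particular processor. In their model a treasure lies in one of a list of boxes, and each of $k$ searchers opens one box per step. They showed that box $x$ can be reached in expected time about $\theta_k x$, where
\[
\theta_k=\frac{4k}{(k+1)^2},
\]
and that this constant is optimal.

Korman and Rodeh \cite{KR16} then took up the case of a randomly placed treasure. They found the optimal algorithm for a uniform placement, with time measured relative to the index of the box, and suggested applying their framework to other distributions. They also noticed that, for large $k$, their searchers lose almost nothing if they forget which boxes they have opened. Every distribution of a single treasure was later handled in \cite{KR17,FKR19}.

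Search problems, however, usually have several solutions, and these are correlated. The motivating example of \cite{FKR16,KR16}, trial division of a random integer, is already of this kind: once $2$ has failed there is no point in trying $4$. The single-treasure theory does not carry over. It relies on an algorithm being described by the probability that each box is open at each time, and on an obvious order of importance among the boxes. With several treasures the joint distribution of a searcher's choices matters, and finding the best order is NP-hard even for a lone searcher.

In this paper we treat the general problem. There are $M$ boxes, and a nonempty set $S$ of them, drawn from a distribution $p$, contains treasures. The search ends when some searcher opens a box of $S$. We write
\begin{align*}
\OPT_k&=\text{the least expected time of $k$ non-coordinating searchers},\\
\COORD_k&=\text{the least expected time of $k$ fully coordinated searchers}.
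\end{align*}
A \emph{planner} is a procedure that is given $p$ and tells the searchers what to do. We ask how close to $\OPT_k$ an efficient planner can get, how much its searchers need to remember, and how much is gained by adding searchers.

\subsection{Our Results}

Our main result is that, for every fixed $k$, the approximation threshold of $\OPT_k$ is
\[
\left(1+\frac1k\right)^2 .
\]
Call an algorithm \emph{forgetful} if it chooses the boxes of different steps independently. Such a searcher reads its distributions from a fixed table, and carries only a counter from one step to the next. We give a planner that needs only samples from $p$, runs in time polynomial in $M$, $k$ and $1/\eps$, and with probability at least $1-\eps$ produces a forgetful non-coordinating algorithm of expected time at most
\[
(1+\eps)\cdot\min\left\{\left(1+\frac1k\right)^2\OPT_k,\ \ 4\,\COORD_k\right\}
\]
(Theorem~\ref{thm:upper}). Improving either constant is NP-hard for every fixed $k$, even when $p$ is given explicitly and the planner may output a fully coordinated plan (Theorem~\ref{thm:lower}).

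Two conclusions follow. First, planning for a large non-coordinating team can be done almost optimally, while planning for a coordinated team stays hard within a factor of $4$ for each team size. Second, as far as these worst-case guarantees go, an efficient planner gains nothing from giving its searchers memory or coordination.

Both bounds come from transformations of algorithms that know nothing about $p$ and work on each placement separately. The first is Algorithm~\ref{alg:stretch}, which adapts an algorithm for $k$ searchers to a team of $m>k$. It multiplies the expected time by at most
\[
\frac{\theta_m}{\theta_k}=\frac{m(k+1)^2}{k(m+1)^2},
\]
up to one additional step, and no smaller factor is possible (Theorem~\ref{thm:scale}). For example, up to that one step, a third searcher brings the optimal time down to at most $27/32$ of that of two, whatever the distribution. This was known for $k=1$ \cite{FKR16,KR17}, but that case does not imply the others. If $k$ searchers already have a speed-up close to $k$, then the bound of \cite{FKR16} promises no improvement until the team is almost four times larger.

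\begin{algorithm}[ht]
\caption{From an algorithm $A$ for $k$ searchers to one for $m>k$ searchers.}\label{alg:stretch}
\begin{algorithmic}
\State draw an order of the boxes from $A$, and let the key of each box be its position
\For{each box, independently}
  \State with probability $\frac{m-k}{m-1}$, divide its key by $u^{(m-1)/2}$, where $u$ is uniform in $(0,1)$
\EndFor
\State open the boxes in order of increasing key
\end{algorithmic}
\end{algorithm}

The second is Algorithm~\ref{alg:forget}, which makes any algorithm forgetful while multiplying its expected time by at most $(1+1/k)^2$ (Theorem~\ref{thm:forget}). So the observation of \cite{KR16} that a large team can afford to forget holds for every algorithm and every placement. It is also what makes planning tractable, as the time of a forgetful algorithm has a convex upper bound.

\begin{algorithm}[ht]
\caption{The forgetful version of an algorithm $A$ for $k$ searchers.}\label{alg:forget}
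\begin{algorithmic}
\For{$t=1$ to $\infty$}
  \State pick $i$ uniformly in $\{(t-1)k+1,\ldots,tk\}$ and set $j=\lceil i/(k+1)\rceil$
  \State with probability $\frac{2}{k+1}$, replace $j$ by a uniform element of $\{1,\ldots,j\}$
  \State open the box that a fresh run of $A$ would open at step $j$
\EndFor
\end{algorithmic}
\end{algorithm}

Finally, we determine how far the matrix framework of \cite{FKR16,KR16} reaches. With at most $r$ treasures it gives a convex relaxation, whose worst-case gap is exactly $\big(\frac{r(k+1)}{rk+1}\big)^2$, again up to one additional step (Theorem~\ref{thm:few}). This statement concerns the relaxation only. We do not determine the hardness threshold for a fixed $r\ge2$.

On the technical side, everything rests on one inequality of Hardy type (Lemma~\ref{lm:main}). It bounds the integral of the $m$-th power of an averaged function by the integral of the $k$-th power of the function itself. For $k=1$ the right side is linear, and convexity reduces the question to deterministic algorithms. For $k\ge2$ both sides are convex and this reduction is not available. We prove the inequality by constructing a potential function.

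\subsection{Related Work}

The closest works are \cite{FKR16,KR16,KR17,FKR19}, all of which concern one treasure. In \cite{KR17} it is shown that box $x$ can be reached in expected time $\theta_kx+10$, and by a forgetful algorithm in expected time $4\lceil x/k\rceil+2$. Our comparison with $\COORD_k$ (Claim~\ref{clm:coord}) uses that forgetful algorithm. Lemma~\ref{lm:single} is a form of the lower bound of \cite{FKR16}, for which we include a short proof. Selfish searchers, still with one treasure, are studied in \cite{KR19}.

The case of one searcher is min-sum set cover. Feige, Lov\'asz and Tetali \cite{FLT04} proved that the greedy order is a $4$-approximation, which is implicit in \cite{BBHST98}, and that a ratio of $4-\eps$ is NP-hard. Our hardness result is a short reduction from theirs. The main work here is the algorithm that meets it for every $k$. Learning a single searcher's order from samples of a correlated distribution is studied in \cite{CGTTZ20}.

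Bansal, Batra, Farhadi and Tetali \cite{BBFT21} round the linear program for min-sum set cover by spreading its solution forward in time with a kernel, drawing an independent time for each box, and sorting. They obtain the ratio $4$ in general, and the tight gap $16/9$ when $|S|=2$. Kernel rounding has since been developed further for generalized min-sum set cover \cite{BZ26,GMSSC27}. We borrow this template. For $k=1$ our averaging operator gives, in continuous form, their kernels for vertex cover ($m=2$) and set cover ($m\to\infty$). All these works construct a single order, whereas our objective is the minimum over $k$ independent ones. The new ingredients are the operator for $k\ge2$, which leaves part of the mass in place, and the sharp inequality for it.

\section{Preliminaries}

\subsection{Setup}

The boxes are $[M]=\{1,\ldots,M\}$, and a \emph{placement} is a nonempty set $S\subseteq[M]$. A distribution $p$ over placements is \emph{explicit} if it is given as a list of sets with rational probabilities.

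Until the search ends, a searcher sees only empty boxes. An \emph{algorithm} $A$ is therefore a random sequence of boxes $a_1,a_2,\ldots$, independent of $S$, and $k$ non-coordinating searchers follow $k$ independent copies of it. We denote their expected time on placement $S$ by $T_k(A,S)$, and put $T_k(A)=\E_{S\sim p}T_k(A,S)$. A \emph{coordinated plan} consists of $k$ sequences with an arbitrary joint distribution.

Any sequence can be turned into a permutation without delaying the first opening of any box: keep its first $M$ entries, delete repetitions, and append the missing boxes. In particular the minima $\OPT_k$ and $\COORD_k$ exist. By averaging, $\OPT_1$ and $\COORD_k$ are attained deterministically.

\subsection{From Algorithms to Functions}

For real $t\ge0$, let $N_A(S,t)$ be the probability that none of $a_1,\ldots,a_{\lfloor t\rfloor}$ is in $S$. This is the matrix of \cite{FKR16,KR16}, with a row for each placement rather than for each box. As the searchers are independent,
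\begin{equation}\label{eq:time}
T_k(A,S)=\sum_{t=0}^\infty N_A(S,t)^k=\int_0^\infty N_A(S,t)^k\,dt .
\end{equation}

\subsection{One Searcher}

A lone searcher can interleave the $k$ sequences of a coordinated plan, and a coordinated team can deal out the order of a lone searcher among its members. Hence
\begin{equation}\label{eq:coord}
\frac{\OPT_1}{k}\le\COORD_k\le\frac{\OPT_1}{k}+1,
\qquad\text{and clearly}\qquad \COORD_k\le\OPT_k .
\end{equation}
If $p$ is uniform on the edges of a hypergraph, then $\OPT_1$ is the optimum of its min-sum set cover problem divided by the number of edges. We use the following known result.

\begin{fact}[\cite{FLT04}]\label{fact:flt}
For every constant $1\le c<4$, it is NP-hard, given an explicit $p$, to compute a number between $\OPT_1$ and $c\cdot\OPT_1$.
\end{fact}

\section{Stretching a Function}

The zooming operation of \cite{KR16} slows a function down by a fixed factor. We slow it down by a random factor $1/Z$.

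\begin{definition}
For integers $m>k\ge1$, put
\[
\rho=\frac{k-1}{m-1},\qquad \gamma=\frac{2}{m-1}.
\]
The random variable $Z=Z_{k,m}$ equals $1$ with probability $\rho$, and otherwise is drawn from the density $\gamma z^{\gamma-1}$ on $(0,1)$. For $m=k$ we let $Z=1$. The \emph{stretching} of a function $N$ is the function $t\mapsto\E N(tZ)$.
\end{definition}

We write $\beta=\E Z$. For $m>k$,
\begin{equation}\label{eq:beta}
\beta=\rho+\frac{2(1-\rho)}{m+1}=\frac{k+1}{m+1},
\end{equation}
and the last expression is also correct for $m=k$.

To see where this choice comes from, take $k\ge2$. Up to a change of time scale, a far row of the optimal algorithm of \cite{FKR16} looks like $\min(1,t^{-2/(k-1)})$. Stretching turns this function into $\min(1,t^{-2/(m-1)})$, the corresponding row for $m$ searchers. The next lemma holds with equality for this function.

\begin{lemma}\label{lm:main}
For all integers $m\ge k\ge1$ and every measurable $N:[0,\infty)\to[0,1]$,
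\[
\int_0^\infty\big(\E N(tZ_{k,m})\big)^m\,dt\ \le\ \frac{m\beta}{k}\int_0^\infty N(t)^k\,dt .
\]
\end{lemma}

We deduce the lemma from a pointwise inequality, whose extra terms will add up to a total derivative.

\begin{claim}\label{clm:potential}
Let $m>k\ge1$. There is a continuously differentiable $\Phi:[0,1]\to(-\infty,0]$ such that for all $n,h\in[0,1]$,
\[
\big(\rho n+(1-\rho)h\big)^m\ \le\ \frac{m\beta}{k}\,n^k+\Phi(h)+\gamma(n-h)\Phi'(h).
\]
\end{claim}

\begin{proof}
For a fixed $h$, let $g(n)$ denote the right side minus the left side.

If $k=1$, then $\rho=0$ and $\beta=2/(m+1)$. Taking $\Phi(h)=-\frac{m-1}{m+1}h^m$ gives $g(n)=\frac{2m}{m+1}\,n\,(1-h^{m-1})\ge0$.

Now let $k\ge2$, so that $0<\rho<1$. For $w\in[0,1]$ put
\[
v=w^{1/\rho},\qquad h=\frac{w-\rho v}{1-\rho},
\]
and note that $v^{k-1}=w^{m-1}$. For $0<w<1$ we have $\frac{dh}{dw}=\frac{1-v/w}{1-\rho}>0$. So $w\mapsto h$ is an increasing homeomorphism of $[0,1]$, and we may regard $w$ and $v$ as continuous functions of $h$. Define
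\[
\Phi(h)=\frac{m(k-1)}{k(m+1)}\,v^k-\frac{m-1}{m+1}\,w^m .
\]
Then $\frac{d\Phi}{dw}=-\frac{m(m-1)}{m+1}w^{m-1}(1-v/w)$. Dividing by $\frac{dh}{dw}$ and using \eqref{eq:beta},
\[
\gamma\Phi'(h)=-\frac{2m(1-\rho)}{m+1}\,w^{m-1}=-m(\beta-\rho)\,w^{m-1}.
\]
This extends continuously to $h=0$ and $h=1$, so $\Phi$ is continuously differentiable on $[0,1]$. As $\Phi(0)=0$ and $\Phi'\le0$, we have $\Phi\le0$.

Fix $h$, and with it $w$ and $v$. We show that $g$ vanishes at $v$ and has its minimum there. Since $\rho v+(1-\rho)h=w$ and $v-h=(v-w)/(1-\rho)$,
\[
g(v)=\frac{m(k+1)}{k(m+1)}v^k-w^m+\Phi(h)+\frac{2m}{m+1}\big(w^m-v^k\big)=0 .
\]
Next, write $W=\rho n+(1-\rho)h=w+\rho(n-v)$. Using $w^{m-1}=v^{k-1}$ and $n^{k-1}=(n^\rho)^{m-1}$,
\begin{align*}
g'(n)&=m\beta n^{k-1}-m\rho W^{m-1}-m(\beta-\rho)v^{k-1}\\
&=m\rho\big((n^\rho)^{m-1}-W^{m-1}\big)+m(\beta-\rho)\big(n^{k-1}-v^{k-1}\big).
\end{align*}
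The second term has the sign of $n-v$, because $\beta>\rho$. So does the first, because
\[
n^\rho-W=(n^\rho-\rho n)-(v^\rho-\rho v)
\]
and $y^\rho-\rho y$ increases on $[0,1]$. Hence $g(n)\ge g(v)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:main}]
For $m=k$ the two sides coincide, so let $m>k$. For $t>0$ put
\[
H(t)=\int_0^1\gamma z^{\gamma-1}N(tz)\,dz=\gamma t^{-\gamma}\int_0^t s^{\gamma-1}N(s)\,ds .
\]
Then $H(t)\in[0,1]$ and $\E N(tZ)=\rho N(t)+(1-\rho)H(t)$. The function $H$ is locally Lipschitz on $(0,\infty)$, and $tH'(t)=\gamma(N(t)-H(t))$ almost everywhere. So Claim~\ref{clm:potential}, with $n=N(t)$ and $h=H(t)$, says that for almost all $t$,
\[
\big(\E N(tZ)\big)^m\le\frac{m\beta}{k}N(t)^k+\frac{d}{dt}\Big(t\,\Phi(H(t))\Big).
\]
Integrate over $[a,b]\subset(0,\infty)$. The last term contributes $b\Phi(H(b))-a\Phi(H(a))$, which is at most $a\max|\Phi|$ since $\Phi\le0$. Now let $a\to0$ and $b\to\infty$.
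\end{proof}

We also need the limit of the lemma as $m$ grows.

\begin{corollary}\label{cr:limit}
Let $k\ge1$ be an integer, let $N:[0,\infty)\to[0,1]$ be measurable, and put $F=1-N$ and
\[
\Lambda(t)=(k-1)F(t)+2\int_0^t\frac{F(s)}{s}\,ds .
\]
Then $\int_0^\infty e^{-\Lambda(t)}\,dt\le\left(1+\frac1k\right)\int_0^\infty N(t)^k\,dt$.
\end{corollary}

\begin{proof}
For $m>k$ and $t>0$,
\[
(m-1)\,\E F(tZ)=(k-1)F(t)+2(1-\rho)\int_0^1z^{\gamma-1}F(tz)\,dz\le\Lambda(t).
\]
So the integrand on the left of Lemma~\ref{lm:main} is at least $\big(1-\frac{\Lambda(t)}{m-1}\big)_+^m$, where $y_+=\max(y,0)$. As $m\to\infty$ this tends to $e^{-\Lambda(t)}$, while $m\beta/k$ tends to $1+1/k$. Fatou's lemma completes the proof.
\end{proof}

\section{Adding Searchers}

\begin{theorem}\label{thm:scale}
Let $m\ge k\ge1$. For every algorithm $A$ there is an algorithm $B$ such that, for every placement $S$,
\[
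T_m(B,S)\le\frac{\theta_m}{\theta_k}\,T_k(A,S)+1 .
\]
In particular, $\OPT_m\le\frac{\theta_m}{\theta_k}\OPT_k+1$ for every $p$. No smaller factor makes the last inequality true for all $M$ and $p$, whatever constant replaces the additive $1$.
\end{theorem}

We first bound the time of searchers that sort the boxes by random keys.

\begin{claim}\label{clm:sort}
Suppose a searcher running $B$ draws a private seed $\omega$, and then keys $\tau_1,\ldots,\tau_M\in(0,\infty)$ that are independent given $\omega$. It opens the boxes in order of increasing key, breaking ties by index. If $\sum_x\Pr[\tau_x\le t\mid\omega]\le ct$ for all $\omega$ and $t$, then for every $m$ and $S$,
\[
T_m(B,S)\le1+c\int_0^\infty\Pr\Big[\min_{x\in S}\tau_x>t\Big]^m\,dt .
\]
\end{claim}

\begin{proof}
Condition on the seeds of all $m$ searchers and on the keys they give to the boxes of $S$. Let $\tau$ be the least of these keys, and pick a searcher that owns it. Before reaching $S$, this searcher opens only boxes outside $S$ whose keys are at most $\tau$. Given its seed, those keys are independent of everything else we conditioned on. So the expected number of such boxes is at most $c\tau$. Hence $T_m(B,S)\le1+c\,\E\tau$, and $\E\tau$ is the integral in the statement.
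\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
We may assume that $A$ is a random permutation. Use it as the seed, and let $\pi(x)$ be the position of box $x$. Set $\tau_x=\pi(x)/Z_x$, where the $Z_x$ are independent copies of $Z_{k,m}$. For $m>k$ this is Algorithm~\ref{alg:stretch}. Given $\pi$,
\[
\sum_x\Pr[\tau_x\le t\mid\pi]=\sum_{i=1}^M\Pr[i\le tZ]\le\E[tZ]=\beta t .
\]
Looking only at the box of $S$ that comes first in $\pi$, we get $\Pr[\min_{x\in S}\tau_x>t]\le\E N_A(S,tZ)$. By Claim~\ref{clm:sort}, Lemma~\ref{lm:main} and \eqref{eq:time},
\[
T_m(B,S)\le1+\beta\cdot\frac{m\beta}{k}\,T_k(A,S)=1+\frac{\theta_m}{\theta_k}\,T_k(A,S).
\]
The optimality of the factor is shown in Appendix~\ref{apx:scale}.
\end{proof}

\section{Upper Bound}

\begin{theorem}\label{thm:upper}
There is a planner that is given $M$, $k$, $\eps\in(0,1)$ and independent samples from $p$, runs in time polynomial in $M$, $k$ and $1/\eps$, and with probability at least $1-\eps$ outputs a forgetful algorithm $B$ with
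\[
T_k(B)\le(1+\eps)\min\left\{\left(1+\frac1k\right)^2\OPT_k,\ 4\,\COORD_k\right\}.
\]
If $p$ is explicit, the planner can be made deterministic, with time polynomial also in the size of $p$.
\end{theorem}

A forgetful algorithm is a sequence $q=(q_1,q_2,\ldots)$ of distributions on $[M]$, where the box of step $t$ is drawn from $q_t$. Put $Q_t(S)=\sum_{i\le t}q_i(S)$. Then $N_q(S,t)=\prod_{i\le t}(1-q_i(S))\le e^{-Q_t(S)}$, and so
\[
T_k(q,S)\le U_k(q,S):=\sum_{t=0}^\infty e^{-kQ_t(S)} .
\]
The function $U_k$ is convex in $q$. We show that its minimum is small compared with $\OPT_k$, then that it is small compared with $\COORD_k$, and finally we minimize it.

\subsection{Forgetting}

\begin{theorem}\label{thm:forget}
Let $k\ge1$, let $A$ be any algorithm, and let $q$ be its forgetful version, given by Algorithm~\ref{alg:forget}. For every placement $S$,
\[
T_k(q,S)\le U_k(q,S)\le\left(1+\frac1k\right)^2T_k(A,S).
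\]
\end{theorem}

\begin{proof}
Let $\mu_j$ be the distribution of the $j$-th box of $A$, and define the distribution
\[
\lambda_j=\frac{k-1}{k+1}\,\mu_j+\frac{2}{k+1}\cdot\frac{\mu_1+\cdots+\mu_j}{j}.
\]
Make a list with $k+1$ copies of $\lambda_1$, then $k+1$ copies of $\lambda_2$, and so on. In Algorithm~\ref{alg:forget}, $q_t$ is the average of entries $(t-1)k+1,\ldots,tk$ of this list. Thus $kQ_t(S)$ is the total mass that the first $kt$ entries give to $S$. Let $L_j=(k+1)\sum_{i\le j}\lambda_i(S)$ be the mass given by the first $(k+1)j$ entries. We lose a factor of $1+1/k$ in each of two steps.

\emph{Step 1.} Put $F(t)=1-N_A(S,t)$. By the union bound, $\sum_{i\le j}\mu_i(S)\ge F(j)$. The function $F$ is constant on each interval $[i,i+1)$ and vanishes on $[0,1)$. So for every $t\in[j,j+1)$,
\[
L_j\ge(k-1)F(j)+2\sum_{i=1}^j\frac{F(i)}{i}\ge\Lambda(t),
\]
with $\Lambda$ as in Corollary~\ref{cr:limit}. That corollary and \eqref{eq:time} give
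\begin{equation}\label{eq:step1}
\sum_{j=0}^\infty e^{-L_j}\le\int_0^\infty e^{-\Lambda(t)}\,dt\le\left(1+\frac1k\right)T_k(A,S).
\end{equation}

\emph{Step 2.} Fix an integer $a\ge0$, and consider the times $t=a(k+1)+i$ for $0\le i\le k$. For $i=0$ we have $kQ_t(S)=L_{ak}$. For $i\ge1$ we have $kt=(k+1)(ak+i)-i$, and therefore
\[
kQ_t(S)=\left(1-\frac{i}{k+1}\right)L_{ak+i}+\frac{i}{k+1}\,L_{ak+i-1}.
\]
Put $s_i=e^{-L_{ak+i}}$, so that $s_0\ge\cdots\ge s_k$. By convexity of the exponential, these $k+1$ times contribute to $U_k(q,S)$ at most
\[
\sum_{i=0}^ks_i+\sum_{i=1}^k\frac{i}{k+1}(s_{i-1}-s_i)
=\sum_{i=0}^{k-1}s_i+\frac1{k+1}\sum_{i=0}^ks_i
\le\left(1+\frac1k\right)\sum_{i=0}^{k-1}s_i .
\]
The last inequality holds because removing the smallest term does not decrease an average. Summing over $a$, we get $U_k(q,S)\le(1+1/k)\sum_je^{-L_j}$. Together with \eqref{eq:step1} this proves the theorem.
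\end{proof}

\subsection{Comparing with a Coordinated Team}

Here we run the memory efficient algorithm of \cite{KR17} on the boxes of a coordinated plan.

\begin{claim}\label{clm:coord}
There is a forgetful $q$ with $\E_{S\sim p}U_k(q,S)\le4\,\COORD_k$.
\end{claim}

\begin{proof}
Take an optimal deterministic coordinated plan. Let $q_t$ pick uniformly one of the $k\lceil t/2\rceil$ openings that the plan makes in its first $\lceil t/2\rceil$ steps. Suppose the plan first reaches $S$ at step $n$. For $t\ge2n-1$ we have $kq_t(S)\ge2/(t+1)$, and hence $kQ_t(S)\ge2\ln\frac{t+2}{2n}$. Thus
\[
U_k(q,S)\le(2n-1)+\sum_{t\ge2n-1}\frac{4n^2}{(t+2)^2}\le4n . \qedhere
\]
\end{proof}

\subsection{The Planner}

We use the standard guarantee for projected stochastic gradient descent \cite{NJLS09}. Let a convex function be defined on a compact convex set of Euclidean diameter at most $R$, and suppose we can draw unbiased estimates of its gradient that have norm at most $G$. Then the average of $n$ iterates has expected value at most $RG/\sqrt n$ above the minimum. With exact gradients the method is deterministic.

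\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta\ge1$ denote the minimum in the statement, and put $\delta=\eps/2$ and $D=\lceil M/\delta\rceil$. For a table $q=(q_1,\ldots,q_D)$, let $B_q$ follow $q$ for $D$ steps and then open boxes $1,\ldots,M$ in order. This algorithm is forgetful, and
\[
T_k(B_q,S)\le V(q,S):=\sum_{t=0}^{D-1}e^{-kQ_t(S)}+Me^{-kQ_D(S)} .
\]
For an infinite sequence $q$, the terms of $U_k(q,S)$ are non-increasing, so $e^{-kQ_D(S)}\le U_k(q,S)/D$. Its first $D$ distributions therefore form a table whose value $V$ is at most $(1+\delta)U_k(q,S)$. By Theorem~\ref{thm:forget} and Claim~\ref{clm:coord},
\[
\min_q\ \E_{S\sim p}V(q,S)\le(1+\delta)\eta .
\]

The tables form a product of $D$ simplices, which has diameter at most $\sqrt{2D}$ and onto which one can project in polynomial time. Each $V(\cdot,S)$ is convex, and its $DM$ partial derivatives are at most $k(D+M)$ in absolute value. A sample $S$ gives the unbiased gradient estimate $\nabla V(\cdot,S)$. So polynomially many steps, carried out with polynomially many bits of precision, give a table whose expected error is at most $\delta\eps$. By Markov's inequality, the error is at most $\delta$ with probability at least $1-\eps$. In that case $T_k(B_q)\le(1+\delta)\eta+\delta\le(1+\eps)\eta$. If $p$ is explicit, we sum the gradient over its support instead of sampling.
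\end{proof}

\section{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $\eps\in(0,1)$ and $b\ge0$. For an explicit $p$, put
\[
Y(p)=(1-\eps)\max\left\{\left(1+\frac1k\right)^2\OPT_k,\ 4\,\COORD_k\right\}+b .
\]
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, for every $p$, a number in $[\COORD_k,Y(p)]$. In particular, $\OPT_k$ cannot be approximated in polynomial time within any constant ratio below $(1+1/k)^2$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time planner outputs, for every $p$, a coordinated plan of expected time at most $Y(p)$. Here the planner outputs the $k$ sequences, and the expectation is also over its coins.
\end{enumerate}
\end{theorem}

The second part covers every non-coordinating algorithm whose steps can be computed from $p$ in polynomial time, since a planner can simulate the first $M$ steps of $k$ copies of it. We begin by allowing an additive constant in Fact~\ref{fact:flt}.

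\begin{claim}\label{clm:additive}
Let $c<4$ and $b'\ge0$ be constants. If a polynomial-time algorithm computes, for every explicit $p$, a number $X(p)$ with $\OPT_1\le X(p)\le c\,\OPT_1+b'$, then $\mathrm P=\mathrm{NP}$. If a randomized one does so with probability at least $2/3$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{claim}

\begin{proof}
We may assume $c\ge1$. Fix an integer $\ell\ge1$ with $c+b'/\ell<4$. Instances with $M\le\ell$ are solved by enumeration. Otherwise, for a sequence $s$ of $\ell$ distinct boxes, let $h(s)$ be the expected number of steps that a searcher spends on $s$, and let $u(s)$ be the probability that $S$ avoids $s$. If $u(s)>0$, let $p_s$ be $p$ conditioned on this event. The boxes of $s$ are empty under $p_s$, so
\[
\OPT_1(p)=\min_s\big(h(s)+u(s)\OPT_1(p_s)\big),
\]
where the second term is $0$ if $u(s)=0$. A minimizer $s^*$ satisfies $\ell\,u(s^*)\le h(s^*)\le\OPT_1(p)$. Hence the number $X'=\min_s\big(h(s)+u(s)X(p_s)\big)$ satisfies
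\[
\OPT_1(p)\le X'\le c\,\OPT_1(p)+b'u(s^*)\le(c+b'/\ell)\,\OPT_1(p).
\]
Computing $X'$ takes at most $M^\ell$ calls to $X$, and Fact~\ref{fact:flt} applies. In the randomized case, replace each call by the median of polynomially many calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:scale} we have $\OPT_k\le\theta_k\OPT_1+1$. Moreover,
\[
\left(1+\frac1k\right)^2\theta_k=\frac4k .
\]
Together with \eqref{eq:coord}, this shows that both terms of the maximum are at most $\frac4k\OPT_1+4$. So any $y\in[\COORD_k,Y(p)]$ satisfies
\[
\OPT_1\le ky\le4(1-\eps)\OPT_1+k(b+4),
\]
and the first part follows from Claim~\ref{clm:additive}.

For the second part, complete the sequences output by the planner to permutations. As $p$ is explicit, we can compute their expected time over $S$, and it is at least $\COORD_k$. By Markov's inequality, it is at most $(1+\eps)Y(p)$ with probability at least $\eps/(1+\eps)$. So the least value $y$ over $O(1/\eps)$ runs satisfies, with probability at least $2/3$,
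\[
\OPT_1\le ky\le4(1-\eps^2)\OPT_1+2k(b+4).
\]
Claim~\ref{clm:additive} applies again.
\end{proof}

\section{A Bounded Number of Treasures}

The framework of \cite{FKR16,KR16} keeps track of each box separately. We now measure what this loses. For a doubly stochastic $M\times M$ matrix $P$, put $F_x(t)=\sum_{i\le t}P(x,i)$ and
\[
R_k(P,S)=\sum_{t=0}^{M-1}\Big(1-\sum_{x\in S}F_x(t)\Big)_+^k,
\qquad
\REL_k=\min_P\ \E_{S\sim p}R_k(P,S).
\]
This is a convex program in $M^2$ variables. If $A$ is a random permutation and $P(x,i)=\Pr[a_i=x]$, then the union bound gives $R_k(P,S)\le T_k(A,S)$. Hence $\REL_k\le\OPT_k$.

\begin{theorem}\label{thm:few}
Let $k,r\ge1$ and $c_{k,r}=\big(\frac{r(k+1)}{rk+1}\big)^2$. For every doubly stochastic $P$ there is an algorithm $B$ such that, for every placement with $|S|\le r$,
\[
T_k(B,S)\le c_{k,r}\,R_k(P,S)+1 .
\]
In particular, $\OPT_k\le c_{k,r}\REL_k+1$ whenever $p$ places at most $r$ treasures. No smaller factor makes this true for all such $p$, whatever constant replaces the additive $1$.
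\end{theorem}

For $r=1$ the factor is $1$, in agreement with \cite{KR17}. For $k=1$ and $r=2$ it is the $16/9$ of \cite{BBFT21}. As $r$ grows it tends to the threshold $(1+1/k)^2$. The reason for the formula is that $k$ searchers, each with $r$ independent chances, behave like $rk$ searchers.

\begin{proof}
Let $Z=Z_{k,rk}$, so that $\beta=\frac{k+1}{rk+1}$, and put $y_x(t)=\E F_x(tZ)$. Algorithm $B$ draws independent keys with
\[
\Pr[\tau_x\le t]=\min\big(1,\,r\,y_x(t)\big),
\]
and sorts the boxes by them. Since $\sum_xF_x(t)\le t$, Claim~\ref{clm:sort} applies with $c=r\beta$.

Let $N(t)=\big(1-\sum_{x\in S}F_x(t)\big)_+$, so that $\int_0^\infty N(t)^k\,dt=R_k(P,S)$. We check that
\[
\Pr\Big[\min_{x\in S}\tau_x>t\Big]\le\big(\E N(tZ)\big)^r .
\]
If $r\,y_x(t)\ge1$ for some $x\in S$, the left side is $0$. Otherwise it is $\prod_{x\in S}(1-r\,y_x(t))$. Pad this product with ones to $r$ factors. By the inequality of arithmetic and geometric means it is at most $\big(1-\sum_{x\in S}y_x(t)\big)^r$, and $0\le1-\sum_{x\in S}y_x(t)\le\E N(tZ)$.

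Claim~\ref{clm:sort} and Lemma~\ref{lm:main}, the latter with $m=rk$, now give
\[
T_k(B,S)\le1+r\beta\int_0^\infty\big(\E N(tZ)\big)^{rk}\,dt\le1+(r\beta)^2R_k(P,S).
\]
The optimality of the factor is shown in Appendix~\ref{apx:few}.
\end{proof}

\appendix
\section{Appendix}

\subsection{The Single-Treasure Bound}

Let $p_b$ be the distribution on $[b]$ with $p_b(x)$ proportional to $1/x^2$, and let $e_b=\sum_xx\,p_b(x)$. Note that $e_b\to\infty$ as $b\to\infty$. These are the weights used in the lower bound of \cite{FKR16}, which we need in the following form.

\begin{lemma}\label{lm:single}
Fix $m\ge1$. If measurable functions $u_1,\ldots,u_b:[0,\infty)\to[0,1]$ satisfy $\sum_xu_x(t)\le t$ for all $t$, then
\[
\sum_{x=1}^bp_b(x)\int_0^\infty(1-u_x(t))^m\,dt\ge(\theta_m-o(1))\,e_b ,
\]
where the $o(1)$ term tends to $0$ as $b\to\infty$ and does not depend on the functions.
\end{lemma}

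\begin{proof}
For $u\in[0,1]$ and $z\ge0$,
\[
(1-u)^m+zu=\int_u^1m(1-y)^{m-1}dy+\int_0^uz\,dy\ \ge\ \varphi(z):=\int_0^1\min\big(z,\,m(1-y)^{m-1}\big)\,dy .
\]
Since $\int_0^\infty\min(a/s^2,c)\,ds=2\sqrt{ac}$ for $a,c\ge0$, we have
\[
\int_0^\infty\varphi(\theta_m/s^2)\,ds=2\sqrt{m\theta_m}\int_0^1(1-y)^{(m-1)/2}\,dy=2\theta_m .
\]
Fix $\delta\in(0,1)$. Apply the first inequality with $u=u_x(t)$ and $z=\theta_mx^2/t^2$. Divide by $x^2$, sum over $x$, and integrate over $t\in[\delta,b/\delta]$, an interval that contains $[\delta x,x/\delta]$ for every $x\in[b]$. Using $\sum_xu_x(t)\le t$, we obtain
\[
\sum_{x=1}^b\frac1{x^2}\int_0^\infty(1-u_x(t))^m\,dt+\theta_m\ln\frac{b}{\delta^2}
\ \ge\ \Big(\sum_{x=1}^b\frac1x\Big)\int_\delta^{1/\delta}\varphi(\theta_m/s^2)\,ds .
\]
Divide by $\sum_{x\le b}1/x$, let $b\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{Optimality in Theorem~\ref{thm:scale}}\label{apx:scale}

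Place one treasure according to $p_b$. For any algorithm $A$, the functions $u_x(t)=1-N_A(\{x\},t)$ sum to the expected number of boxes opened by time $t$, which is at most $t$. So Lemma~\ref{lm:single} gives $\OPT_m\ge(\theta_m-o(1))e_b$. On the other hand $\OPT_1\le e_b$, so the part of Theorem~\ref{thm:scale} already proved gives $\OPT_k\le\theta_ke_b+1$. As $e_b\to\infty$, an inequality $\OPT_m\le c\,\OPT_k+O(1)$ forces $c\ge\theta_m/\theta_k$. \qed

\subsection{Optimality in Theorem~\ref{thm:few}}\label{apx:few}

As in the one-searcher constructions of \cite{FLT04,BBFT21,GMSSC27}, we use disjoint copies of a symmetric instance with decaying weights. There are $b$ groups of $n=rb$ boxes each, so $M=rb^2$. Pick a group $x$ according to $p_b$, make $r$ independent uniform draws from it, and let $S$ be the set of boxes drawn.

\emph{Algorithms are slow.} Given $A$, let $Y_x(t)$ be the random fraction of group $x$ that one searcher has opened by time $t$. Using Jensen's inequality twice,
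\[
\E\big[N_A(S,t)^k\mid x\big]\ge\big(\E\big[(1-Y_x(t))^r\big]\big)^k\ge\big(1-\E Y_x(t)\big)^{rk}.
\]
The functions $u_x(t)=\E Y_x(nt)$ sum to at most $t$. So \eqref{eq:time} and Lemma~\ref{lm:single} give
\[
\OPT_k\ge(\theta_{rk}-o(1))\,r\,b\,e_b .
\]

\emph{The relaxation is fast.} Apply Theorem~\ref{thm:scale}, from one searcher to $k$, to the order $1,\ldots,b^2$ on an auxiliary set of $b^2$ boxes. We get a random permutation $A'=(a'_1,\ldots,a'_{b^2})$ with $T_k(A',\{y\})\le\theta_ky+1$ for every $y$. Let $I_x=\{(x-1)b+1,\ldots,xb\}$. For a box $z$ of group $x$, define
\[
P(z,t)=\begin{cases}\Pr[a'_t\in I_x]/n& t\le b^2,\\ 1/M& b^2<t\le M.\end{cases}
\]
Each column sums to $1$, and each row sums to $b/n+(M-b^2)/M=1$.

If $S$ consists of $r$ distinct boxes of group $x$, then for $t\le b^2$,
\[
1-\sum_{z\in S}F_z(t)=\frac1b\sum_{y\in I_x}N_{A'}(\{y\},t).
\]
This vanishes at $t=b^2$, so later times contribute nothing to $R_k(P,S)$. By convexity,
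\[
R_k(P,S)\le\frac1b\sum_{y\in I_x}T_k(A',\{y\})\le\theta_k\,b\,x+1 .
\]
The $r$ draws contain a repetition with probability at most $r^2/n$, and $R_k(P,S)\le M$ always. Hence
\[
\REL_k\le\theta_k\,b\,e_b+1+r^2b=(\theta_k+o(1))\,b\,e_b .
\]
Letting $b\to\infty$, an inequality $\OPT_k\le c\,\REL_k+O(1)$ forces $c\ge r\theta_{rk}/\theta_k=c_{k,r}$. \qed

\end{document}
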